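# Sequential Change Detection of a Correlation Structure without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the sequential detection of a change in the correlation structure of $p$ Gaussian sources by $m$ sensors that receive no feedback. Each sensor selects a source using only its own past observations and common randomness. The marginal distributions do not change, so every sensor sees white noise at all times. We show that the sensors can nevertheless adapt jointly to the change, provided that they may sample the same source and then read the same value. For fixed $p$ and $m$, as the mean time to false alarm $\gamma$ grows, a single policy detects every nondegenerate post-change matrix $\Sigma$ with delay at most $(1+o(1))\log\gamma/J(\Sigma)$, where $J(\Sigma)$ is the value of an optimal transport problem. In the worst case over the labeling of the sources, this constant is optimal for the delay that is guaranteed with probability tending to one, and within a factor of two of optimal under Lorden's criterion. For two sensors and post-change correlations in $\{0,\rho\}$, the absence of feedback multiplies the first-order minimax Lorden delay by exactly $p/2$. If the sensors must always sample distinct sources, the factor is at least $(1-\rho)p(p-1)/4$.

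## I. INTRODUCTION

When a system has more information sources than sensors, the speed of detection depends on where the sensors are pointed. Adaptive sampling rules steer them toward the sources that appear to be affected. Such rules have been developed for changes in marginal distributions [3], for general controlled sensing [4], and for testing for correlations [5]; see [6] for a survey.

Chaudhuri, Fellouris and Tajer [1] considered a change that only two sensors together can see. Among $p$ initially independent Gaussian sources, some pairs acquire correlation $\rho$, and two distinct sources are sampled at a time. The optimal delay is $\log\gamma/\mathcal I$ to first order, where $\mathcal I=-\frac12\log(1-\rho^2)$, whereas cycling through all pairs can be $\binom p2$ times slower. Extensions to more sensors and to arbitrary finite families of alternatives are given in [2], [4].

These procedures need a controller that sees all observations and instructs all sensors. Whether such feedback is necessary is a basic question in decentralized detection [7]. For independent sensors, each of which sees the change, Mei [8] showed that feedback brings no first-order gain. For a change in correlation one might expect the opposite extreme. No sensor can learn anything about the change, so adaptive sampling without feedback would seem useless. Known limits on agreement [9] and communication [10] between parties that hold correlated data point in the same direction.

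In this paper we show that this expectation is wrong, and we determine what can be achieved. The distribution of the choices of any *one* sensor cannot depend on the post-change matrix $\Sigma$. Their *joint* distribution can: we show that it can be steered to any coupling of uniform marginals that is optimal for the unknown $\Sigma$. This gives one policy with first-order delay $\log\gamma/J(\Sigma)$ for every nondegenerate $\Sigma$ (Theorem 5.1). In the worst case over the labeling of the sources, we prove a matching lower bound for the delay that is guaranteed with probability tending to one. Under Lorden's criterion [11], the bound matches up to a factor of two in general (Theorem 4.1).

In the model of [1], our bounds give the exact first-order minimax Lorden delay, $(p/2)\log\gamma/\mathcal I$. When $p$ is a power of two, we also obtain a non-asymptotic bound whose additive term is $O(p^2\log^2p)$, for fixed $\rho$ and a fixed tolerance in the leading term (Theorem 5.2). The gain rests on times at which both sensors sample the *same* source, although such samples carry no information about the change. If they are forbidden, the factor of order $p^2$ cannot be avoided for fixed $\rho$ (Theorem 4.2).

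The procedure makes the sensors compute secret shares of an estimate of $\Sigma$. It borrows the additive sharing of the state of an automaton from cryptography [12], [13], and a coupling of card shuffles from [14]. The way in which it amplifies a weak effect resembles nonlocality distillation [15]. To our knowledge, the use of overlapping samples to perform such a computation on data that no party holds is new. Our lower bounds start, as in [1], from the change-of-measure argument of Lai [16].

## II. PROBLEM FORMULATION

Fix $2\le m\le p$. Let $\mathbf X(t)=(X^1(t),\dots,X^p(t))$, $t\in\mathbb N$, be independent, centered Gaussian vectors with covariance matrix $I_p$ for $t\le\nu$ and $\Sigma$ for $t>\nu$. Both $\nu\ge0$ and $\Sigma\in\mathcal M$ are unknown. Here, $\mathcal M$ is the set of all correlation matrices other than $I_p$ that are *nondegenerate*, meaning that their principal submatrices of order $m$ are nonsingular. We write $\mathbb P_\nu^\Sigma$ for the underlying measure, and $\mathbb P_\infty$ when there is no change.

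We set $\mathcal E:=\{(i,j):1\le i<j\le p\}$ and $K:=|\mathcal E|$. For $m=2$ and $\rho\in(0,1)$, we denote by $\mathcal M_\rho$ the class considered in [1], which consists of the matrices in $\mathcal M$ whose off-diagonal entries lie in $\{0,\rho\}$.

The sensors share a clock and a sequence $W_0,W_1,\dots$ of i.i.d. uniform variables on $[0,1)$ that is independent of the data. At time $t$, sensor $l\in[m]$ selects a source $S_t^l\in[p]$ and reads
$$Y_t^l:=X^{S_t^l}(t).$$
Several sensors may select the same source. The absence of feedback means that
$$S_t^l\ \text{ is a measurable function of }\ W_0,\dots,W_{t-1},\,Y_1^l,\dots,Y_{t-1}^l. \tag{1}$$

We write $S_t:=(S_t^1,\dots,S_t^m)$. A fusion center receives all observations and raises the alarm at a stopping time $T\ge1$ of the filtration
$$\mathcal F_t:=\sigma\big(W_0,\dots,W_t,\ Y_u^l:\ u\le t,\ l\in[m]\big).$$
For $\gamma>1$, we denote by $\Delta(\gamma)$ the class of policies $(S,T)$ that satisfy (1) and $\mathbb E_\infty[T]\ge\gamma$.

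We consider Lorden's delay and the delay that is guaranteed with probability $1-\alpha$:
$$D^\Sigma(S,T):=\sup_{\nu\ge0}\operatorname{esssup}\,\mathbb E_\nu^\Sigma\big[(T-\nu)^+\mid\mathcal F_\nu\big],$$
$$D_\alpha^\Sigma(S,T):=\inf\Big\{n\in\mathbb N:\ \sup_{\nu\ge0}\operatorname{esssup}\,\mathbb P_\nu^\Sigma(T>\nu+n\mid\mathcal F_\nu)\le\alpha\Big\}.$$

A policy can be fast for one matrix simply by keeping the sensors on the right sources. We therefore evaluate policies in the worst case over the labeling of the sources. For a permutation $\tau$ of $[p]$, let $\Sigma^\tau_{ij}:=\Sigma_{\tau(i)\tau(j)}$, and set
$$\bar D^\Sigma:=\max_\tau D^{\Sigma^\tau},\qquad \bar D_\alpha^\Sigma:=\max_\tau D_\alpha^{\Sigma^\tau}.$$
In asymptotic statements, $\gamma\to\infty$ while $p$, $m$, $\Sigma$ and $\alpha$ are fixed.

## III. NOTATIONS AND STATISTICS

For $a\in[p]^m$, let $\Sigma[a]$ be the principal submatrix of $\Sigma$ indexed by the distinct entries of $a$. Let $\lambda^\Sigma(t)$ be the log-likelihood ratio of $\Sigma$ versus $I_p$ based on the distinct sources sampled at time $t$. Under $\mathbb P_\nu^\Sigma$ and for $t>\nu$, its conditional mean given $\mathcal F_{t-1}$ is $\mathcal I^\Sigma(S_t)$, where
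$$\mathcal I^\Sigma(a):=-\tfrac12\log\det\Sigma[a]\ge0.$$
Its conditional variance is at most a finite constant $\mathcal V$, which we choose to be the same for all relabelings of $\Sigma$.

Let $\Pi$ be the polytope of probability distributions on $[p]^m$ all of whose $m$ marginals are uniform. We define
$$J(\Sigma):=\max_{\omega\in\Pi}\sum_{a}\omega(a)\,\mathcal I^\Sigma(a),\qquad J_1(\Sigma):=\frac1p\sum_{i=1}^p\ \max_{a:\,a_1=i}\mathcal I^\Sigma(a). \tag{2}$$
Both quantities are invariant under relabeling, and $0<J(\Sigma)\le J_1(\Sigma)$.

*Lemma 3.1:* For each $l$, the conditional distribution of $(S_t^l)_{t>\nu}$ given $\mathcal F_\nu$ is the same under $\mathbb P_\nu^\Sigma$ and $\mathbb P_\infty$.

*Proof:* Under either measure, $S_t^l$ is $\mathcal F_{t-1}$-measurable, $(\mathbf X(t),W_t)$ is independent of $\mathcal F_{t-1}$, and every coordinate of $\mathbf X(t)$ is standard normal. Thus $(Y_t^l,W_t)_{t>\nu}$ is i.i.d. and independent of $\mathcal F_\nu$, with the same distribution under both measures. The claim follows from (1). ∎

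*Lemma 3.2:* Let $\epsilon\in(0,1)$ and $b:=(1-\epsilon)\log\gamma$. Let $\theta$ be a stopping time such that $\nu\le\theta\le\nu+n$ and $\sum_{t=\nu+1}^\theta\mathcal I^\Sigma(S_t)\le b$. Then, on $\{T>\nu\}$,
$$\mathbb P_\nu^\Sigma(T\le\theta\mid\mathcal F_\nu)\le\gamma^{1-\epsilon/2}\,\mathbb P_\infty(T\le\theta\mid\mathcal F_\nu)+\frac{4\mathcal Vn}{(\epsilon\log\gamma)^2}.$$

*Proof:* Let $Z:=\sum_{t=\nu+1}^\theta\lambda^\Sigma(t)$. Under $\mathbb P_\nu^\Sigma$ and given $\mathcal F_\nu$, the stopped martingale $Z-\sum_{t=\nu+1}^\theta\mathcal I^\Sigma(S_t)$ has mean zero and variance at most $\mathcal Vn$. By Chebyshev's inequality, the second term bounds the conditional probability that $Z>(1-\epsilon/2)\log\gamma$. On the complementary event, the likelihood ratio $e^Z$ on $\mathcal F_\theta$ is at most $\gamma^{1-\epsilon/2}$. Since $\{T\le\theta\}\in\mathcal F_\theta$, a change of measure gives the first term. ∎

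## IV. UNIVERSAL ASYMPTOTIC LOWER BOUNDS

We first consider arbitrary policies without feedback, and then those that always sample distinct sources.

*Theorem 4.1:* For every $\Sigma\in\mathcal M$ and $\alpha\in(0,1)$,
$$\inf_{\Delta(\gamma)}\bar D_\alpha^\Sigma\ge(1-\alpha)\,\frac{\log\gamma}{J(\Sigma)}\,(1+o(1)),$$
$$\inf_{\Delta(\gamma)}\bar D^\Sigma\ge\frac{\log\gamma}{\min\{2J(\Sigma),\,J_1(\Sigma)\}}\,(1+o(1)).$$

*Proof:* Fix $(S,T)\in\Delta(\gamma)$ and $\epsilon\in(0,1)$. Let $b=(1-\epsilon)\log\gamma$, with $\gamma$ large. All error terms below are uniform in the policy.

*Step 1.* We claim that, with $H=J(\Sigma)$,
$$\frac1{p!}\sum_\tau\mathbb E_\nu^{\Sigma^\tau}\big[\mathcal I^{\Sigma^\tau}(S_t)\mid\mathcal F_\nu\big]\le H\qquad\text{for all }t>\nu\ge0. \tag{3}$$
Let $\tau$ act on tuples coordinatewise, so that $\mathcal I^{\Sigma^\tau}(a)=\mathcal I^\Sigma(\tau a)$. The left-hand side of (3) equals $\sum_a\omega(a)\mathcal I^\Sigma(a)$, where
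$$\omega(a):=\frac1{p!}\sum_\tau\mathbb P_\nu^{\Sigma^\tau}(\tau S_t=a\mid\mathcal F_\nu).$$
By Lemma 3.1, the $l$-th marginal of $\omega$ gives to each $i\in[p]$ the mass
$$\frac1{p!}\sum_\tau\mathbb P_\infty\big(\tau(S_t^l)=i\mid\mathcal F_\nu\big)=\frac1p.$$
Hence $\omega\in\Pi$, which proves (3).

*Step 2.* We show that (3), with any constant $H>0$, implies
$$\bar D_\alpha^\Sigma\ge(1-\alpha-o(1))\frac bH,\qquad \bar D^\Sigma\ge(1-o(1))\frac b{2H}. \tag{4}$$
Let $n:=\lfloor b/H\rfloor$. As in [16], there is a $\nu$ such that $\mathbb P_\infty(T>\nu)>0$ and
$$\mathbb P_\infty(T\le\nu+n\mid T>\nu)\le n/\gamma.$$
Otherwise we would have $\mathbb P_\infty(T>jn)<(1-n/\gamma)^j$ for every $j\ge1$, and hence $\mathbb E_\infty[T]<\gamma$.

Fix $\tau$ and $0\le k\le n$. Let $\theta$ be the largest $t\in\{\nu,\dots,\nu+k\}$ such that $\sum_{u=\nu+1}^t\mathcal I^{\Sigma^\tau}(S_u)\le b$. This is a stopping time, because $S_{t+1}$ is $\mathcal F_t$-measurable. If $T\le\nu+k$, then either $T\le\theta$ or $\sum_{u=\nu+1}^{\nu+k}\mathcal I^{\Sigma^\tau}(S_u)>b$. We apply Lemma 3.2 to the first event and Markov's inequality to the second. Averaging over $\tau$ and using (3), we obtain
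$$\frac1{p!}\sum_\tau\mathbb P_\nu^{\Sigma^\tau}(T\le\nu+k\mid T>\nu)\le n\gamma^{-\epsilon/2}+\frac{4\mathcal Vn}{(\epsilon\log\gamma)^2}+\frac{kH}b=\frac{kH}b+o(1). \tag{5}$$

The first bound in (4) is immediate if $\bar D_\alpha^\Sigma>n$. Otherwise it follows by taking $k=\bar D_\alpha^\Sigma$, for which the left-hand side of (5) is at least $1-\alpha$. For the second bound, (5) gives
$$\bar D^\Sigma\ge\frac1{p!}\sum_\tau\sum_{k=0}^n\mathbb P_\nu^{\Sigma^\tau}(T>\nu+k\mid T>\nu)\ge\sum_{k=0}^n\Big(1-\frac{kH}b-o(1)\Big)=(1-o(1))\frac b{2H}.$$

*Step 3.* It remains to prove the bound with $J_1$. We may assume that $\mathbb E_\infty[T]<\infty$, since otherwise we can truncate $T$ at a large constant without leaving $\Delta(\gamma)$ or increasing the delay. Let
$$w(i):=\epsilon+\max_{a:\,a_1=i}\mathcal I^\Sigma(a),\qquad w^*:=\max_iw(i).$$
Replacing $\Sigma$ by $\Sigma^\tau$ replaces $w$ by $w\circ\tau$, whose average over $\tau$ is the constant $J_1(\Sigma)+\epsilon$. After relabeling $\Sigma$, we may therefore assume that
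$$\mathbb E_\infty\Big[\sum_{t=1}^Tw(S_t^1)\Big]\le(J_1(\Sigma)+\epsilon)\,\mathbb E_\infty[T]. \tag{6}$$

Set $\theta_0:=0$, and let $\theta_{k+1}$ be the largest $t$ such that $\sum_{u=\theta_k+1}^tw(S_u^1)\le b$. These are stopping times. Each interval $(\theta_k,\theta_{k+1}]$ has length at most $n:=b/\epsilon$ and total weight greater than $b-w^*$. Let $N$ be the number of $k\ge0$ with $\theta_k<T$. The first $N-1$ intervals end before $T$, so (6) gives
$$\mathbb E_\infty[N]\le1+\frac{J_1(\Sigma)+\epsilon}{b-w^*}\,\mathbb E_\infty[T]. \tag{7}$$

On the event $\{\theta_k=\nu<T\}$, the length $\theta_{k+1}-\nu$ is a function of $(S_t^1)_{t>\nu}$. Moreover, $\mathcal I^\Sigma(S_t)\le w(S_t^1)$. Lemmas 3.1 and 3.2 thus yield, on this event,
$$\begin{aligned}D^\Sigma&\ge\mathbb E_\nu^\Sigma[\theta_{k+1}-\nu\mid\mathcal F_\nu]-n\,\mathbb P_\nu^\Sigma(T\le\theta_{k+1}\mid\mathcal F_\nu)\\&\ge\mathbb E_\infty[\theta_{k+1}-\nu\mid\mathcal F_\nu]-n\gamma^{1-\epsilon/2}\,\mathbb P_\infty(T\le\theta_{k+1}\mid\mathcal F_\nu)-4\mathcal V/\epsilon^4.\end{aligned}$$
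We integrate over this event under $\mathbb P_\infty$ and sum over $k$ and $\nu$. Since $\theta_N\ge T$ and the events $\{\theta_k<T\le\theta_{k+1}\}$ are disjoint,
$$\big(D^\Sigma+4\mathcal V/\epsilon^4\big)\,\mathbb E_\infty[N]\ge\mathbb E_\infty[T]-n\gamma^{1-\epsilon/2}.$$
Together with (7) and $\mathbb E_\infty[T]\ge\gamma$, this implies
$$D^\Sigma+\frac{4\mathcal V}{\epsilon^4}\ge\frac{1-n\gamma^{-\epsilon/2}}{\gamma^{-1}+(J_1(\Sigma)+\epsilon)/(b-w^*)}=(1-o(1))\frac b{J_1(\Sigma)+\epsilon}.$$
Letting $\gamma\to\infty$ and then $\epsilon\to0$, here and in (4), completes the proof. ∎

For $m=2$, let $\Delta_{\ne}(\gamma)$ consist of the policies in $\Delta(\gamma)$ for which $\mathbb P_\infty(S_t^1=S_t^2)=0$ for every $t$. The proof of the next result is an adaptive version of the tensorization of maximal correlation [9].

*Theorem 4.2:* For $m=2$ and every $\rho\in(0,1)$,
$$\inf_{\Delta_{\ne}(\gamma)}\ \max_{\Sigma\in\mathcal M_\rho}D^\Sigma\ge\frac{(1-\rho)K}2\cdot\frac{\log\gamma}{\mathcal I}\,(1+o(1)).$$

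*Proof:* Fix $\nu$, and write $\mathbb P^{ij}$ for $\mathbb P_\nu^\Sigma$ when $\{i,j\}$ is the only correlated pair. It suffices to show that, for every $t>\nu$,
$$\sum_{i\ne j}\mathbb P^{ij}\big(S_t^1=i,\ S_t^2=j\mid\mathcal F_\nu\big)\le\frac1{1-\rho}. \tag{8}$$
Indeed, (3) then holds for a single correlated pair with $H=\mathcal I/((1-\rho)K)$, and (4) applies.

We condition on $\mathcal F_\nu$ and on the entire sequence $(W_t)$. Let $\xi_u:=Y_{\nu+u}^1$ and $\eta_u:=Y_{\nu+u}^2$. Then $\sigma_u:=S_{\nu+u}^1$ is a function of $\xi_1,\dots,\xi_{u-1}$, and $\sigma_u':=S_{\nu+u}^2$ is a function of $\eta_1,\dots,\eta_{u-1}$. By absolute continuity, $\sigma_u\ne\sigma_u'$ almost surely under every $\mathbb P^{ij}$. Hence, given the past of both sequences, $(\xi_u,\eta_u)$ is standard bivariate normal with correlation $\rho\,\mathbb 1\{\{\sigma_u,\sigma_u'\}=\{i,j\}\}$. Each sequence on its own is i.i.d. standard normal, so we omit the superscript from expectations that involve only one of them.

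Call $F=(F_1,\dots,F_p)$ *disjoint* if its members are nonnegative, square-integrable, and satisfy $F_iF_{i'}=0$ for $i\ne i'$. Write $\|F\|^2:=\sum_i\mathbb E[F_i^2]$. We prove by induction on $n\ge0$ that
$$\sum_{i\ne j}\mathbb E^{ij}[F_iG_j]\le\frac{\|F\|\,\|G\|}{1-\rho} \tag{9}$$
for all disjoint families $F$ of functions of $\xi_1,\dots,\xi_n$ and $G$ of functions of $\eta_1,\dots,\eta_n$. Taking $F_i=\mathbb 1\{S_t^1=i\}$ and $G_j=\mathbb 1\{S_t^2=j\}$ then gives (8).

Let $v_{i,u}$ be the conditional standard deviation, given $\xi_1,\dots,\xi_{u-1}$, of the $u$-th increment of the martingale $\mathbb E[F_i\mid\xi_1,\dots,\xi_u]$. Define $v_{j,u}'$ in the same way from $G_j$ and $(\eta_u)$. Under $\mathbb P^{ij}$, both processes are also martingales in the joint filtration. Gebelein's inequality [17] states that $\operatorname{Cov}(f(\xi),g(\eta))\le r\sqrt{\operatorname{Var}f(\xi)\operatorname{Var}g(\eta)}$ for a standard bivariate normal pair with correlation $r\ge0$. Applying it to the increments, we obtain
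$$\mathbb E^{ij}[F_iG_j]\le\mathbb E[F_i]\,\mathbb E[G_j]+\rho\sum_{u=1}^n\mathbb E^{ij}\Big[v_{i,u}v_{j,u}'\big(\mathbb 1\{\sigma_u=i,\sigma_u'=j\}+\mathbb 1\{\sigma_u=j,\sigma_u'=i\}\big)\Big].$$

We now sum over $i\ne j$. The products of means contribute at most $\mathbb E[\sum_iF_i]\,\mathbb E[\sum_jG_j]\le\|F\|\|G\|$, by disjointness. Set
$$x_u:=\sum_i\mathbb E\big[v_{i,u}^2\mathbb 1\{\sigma_u=i\}\big],\qquad y_u:=\sum_i\mathbb E\big[v_{i,u}^2\mathbb 1\{\sigma_u\ne i\}\big],$$
and define $x_u',y_u'$ likewise for the second sensor. The families $(v_{i,u}\mathbb 1\{\sigma_u=i\})_i$ and $(v_{j,u}'\mathbb 1\{\sigma_u'=j\})_j$ are disjoint and depend on only $u-1<n$ observations. By the induction hypothesis, the terms with the first indicator sum to at most $\sqrt{x_ux_u'}/(1-\rho)$. By the Cauchy–Schwarz inequality, the terms with the second indicator sum to at most $\sqrt{y_uy_u'}$.

Finally, $\sum_u(x_u+y_u)=\sum_i\operatorname{Var}F_i\le\|F\|^2$, and similarly for $G$. Another application of the Cauchy–Schwarz inequality gives
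$$\sum_{i\ne j}\mathbb E^{ij}[F_iG_j]\le\Big(1+\frac\rho{1-\rho}\Big)\|F\|\|G\|,$$
which is (9). For $n=0$ the sum over $u$ is empty, so the same argument covers the base case. ∎

## V. PROPOSED PROCEDURE

### A. Detection rule

We divide time into blocks of length $L$. In every block $(jL,(j+1)L]$, the sensors apply the same rule, using only their observations from that block and $W_{jL},\dots,W_{(j+1)L-1}$.

The fusion center computes a finite family $\Lambda$ of adapted sequences $\ell(t)$. Each is obtained from the current block by the same rule in every block, and satisfies $\mathbb E_\infty[e^{\ell(t)}\mid\mathcal F_{t-1}]=1$. The alarm is raised when one of the corresponding CUSUM statistics [18] exceeds $A:=\log(|\Lambda|\gamma)$:
$$\tilde T:=\inf\Big\{t\ge1:\ \max_{\ell\in\Lambda}\ \max_{1\le u\le t}\ \sum_{v=u}^t\ell(v)>A\Big\}. \tag{10}$$

*Lemma 5.1:* We have $\mathbb E_\infty[\tilde T]\ge\gamma$. Furthermore, let $Z$ be the sum of some $\ell\in\Lambda$ over one block, and suppose that $\mu:=\mathbb E_0^\Sigma[Z]>0$ and $\kappa:=\mathbb E_0^\Sigma[Z^2]/\mu^2<\infty$. Then
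$$D^\Sigma\le L\,(1+\kappa+A/\mu).$$
Also, $D_\alpha^\Sigma\le L(1+j)$ for every integer $j>A/\mu$ such that $j\kappa\le\alpha(j-A/\mu)^2$.

*Proof:* Let $R_t:=\sum_{\ell\in\Lambda}\sum_{u=1}^t\exp\big(\sum_{v=u}^t\ell(v)\big)$. Under $\mathbb P_\infty$, the process $R_t-|\Lambda|t$ is a martingale with mean zero. Therefore,
$$e^A\,\mathbb P_\infty(\tilde T\le t)\le\mathbb E_\infty[R_{\tilde T\wedge t}]\le|\Lambda|\,\mathbb E_\infty[\tilde T].$$
If $\mathbb E_\infty[\tilde T]$ is finite, letting $t\to\infty$ proves the first claim. Otherwise that claim is trivial.

Let $t_0$ be the multiple of $L$ in $(\nu,\nu+L]$. Under $\mathbb P_\nu^\Sigma$, the block sums after $t_0$ are i.i.d. copies of $Z$ that are independent of $\mathcal F_\nu$. The alarm is raised no later than the time at which their random walk exceeds $A$. By Lorden's inequality [19], the mean overshoot is at most $\mathbb E_0^\Sigma[(Z^+)^2]/\mu$. Wald's identity then shows that the mean number of blocks needed is at most $A/\mu+\kappa$. By Chebyshev's inequality, the probability that $j$ blocks do not suffice is at most $j\kappa/(j-A/\mu)^2$. ∎

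### B. Masked tests

Let $\oplus$ denote addition modulo 2, and let $\beta^i(t):=\mathbb 1\{X^i(t)>0\}$. A sensor *probes* the pair $e=(i,j)$ with a private bit $x$ as follows. It samples source $i$ if $x=0$ and source $j$ if $x=1$, and it records whether the value is positive. The recorded bit is
$$\beta^i(t)\oplus x\,\zeta(t),\qquad\text{where }\ \zeta(t):=\beta^i(t)\oplus\beta^j(t). \tag{11}$$
After the change, $\zeta(t)$ is a Bernoulli variable with parameter
$$\vartheta_e(\Sigma):=\arccos(\Sigma_{ij})/\pi.$$

Thus, a probe multiplies the private bit by a coin that no sensor observes, and adds a mask that is common to all sensors. Sensors with equal bits sample the same source, and this is what makes the mask common.

*Lemma 5.2:* Let $e\in\mathcal E$, $n\in\mathbb N$ and $B\subseteq\{0,\dots,n\}$. There is a routine of $n^2$ probes, which we call a *masked test*, that turns a private input bit $x$ into the output
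$$r\oplus x\,\mathbb 1\{N\in B\}.$$
Here $r$ and $N$ are functions of the vectors $\mathbf X(t)$ generated during the routine, so they are the same for all sensors and all inputs. After the change, $N$ is binomial with parameters $n$ and $\vartheta_e(\Sigma)$.

*Proof:* The sensor stores a vector $(x_0,\dots,x_n)$ of bits, which is initially $(x,0,\dots,0)$. In each of $n$ rounds, it probes $e$ with $x_0,\dots,x_{n-1}$ in turn and obtains $y_0,\dots,y_{n-1}$. It then replaces every $x_q$ by $x_q\oplus y_q\oplus y_{q-1}$, where $y_{-1}=y_n=0$. Its output is the sum modulo 2 of the final values $x_q$, $q\in B$.

Let $\zeta_{j,q}$ be the coin in the probe with $x_q$ in round $j$. By (11), this round applies to the stored vector an affine map over $\mathbb F_2$ that depends only on the data. For $q<n$, its linear part sends the unit vector with index $q$ to the unit vector with index $q+\zeta_{j,q}$.

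Define $N_0:=0$ and $N_j:=N_{j-1}+\zeta_{j,N_{j-1}}$. The final vector is then the sum of a vector that does not depend on $x$ and $x$ times the unit vector with index $N:=N_n$. This gives the form of the output. The coins of round $j$ are independent of those of earlier rounds. Hence the increments $N_j-N_{j-1}$ are i.i.d. Bernoulli with parameter $\vartheta_e(\Sigma)$. ∎

### C. Sampling rule

Let $\gamma>e$, $k:=\lceil\log\log\gamma\rceil$ and $n:=k^5$.

*Cells.* Let $\mathcal C$ be the set of all $c\in\{0,\dots,k\}^{\mathcal E}$ for which there is a matrix $\Sigma_c\in\mathcal M$ with $|k\vartheta_e(\Sigma_c)-c_e|\le1$ for every $e\in\mathcal E$. We fix one such matrix for each $c\in\mathcal C$.

Let $U$ be the first common random variable of the block. The cell $c^*$ of the true matrix is defined by $c_e^*:=\lfloor k\vartheta_e(\Sigma)+U\rfloor$. It belongs to $\mathcal C$, and
$$\max_{i,j}\,\big|(\Sigma_{c^*})_{ij}-\Sigma_{ij}\big|\le2\pi/k. \tag{12}$$

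*Evaluations.* Suppose that a sensor holds a private table $\phi:\mathcal C\to\{0,1\}$. It *evaluates* the table in two steps.

- For each $c\in\mathcal C$, it passes $\phi(c)$ through $K$ masked tests, using the output of each as the input of the next. There is one test for each $e\in\mathcal E$, with $B=\{q:\lfloor kq/n+U\rfloor=c_e\}$.
- It adds modulo 2 the $|\mathcal C|$ results and the fair bit $\mathbb 1\{W_t<1/2\}$, where $t$ is the time at which the last test ends.

All sensors perform the tests in the same order.

*Decks.* The polytope $\Pi$ has finitely many vertices, and they are rational. Let $M$ be a common denominator of their coordinates. For each $c\in\mathcal C$, fix a vertex $\omega_c$ that attains $J(\Sigma_c)$. Fix also a list $a_c(1),\dots,a_c(M)$ in which each tuple $a$ appears $M\omega_c(a)$ times.

Every sensor has a deck of $M$ cards, with $M/p$ cards marked with each source. Since $\omega_c$ has uniform marginals, we can number the cards of sensor $l$ from $1$ to $M$ so that card $u$ is marked with the $l$-th entry of $a_c(u)$. We call this number the *$c$-rank* of the card.

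*The rule $\tilde S$.* Each block starts with the decks in a fixed order and has two phases.

1. The first phase consists of $k$ sweeps. A sweep goes through the $Q:=\binom M2$ pairs of positions $u<v$ in lexicographic order. For each such pair, every sensor sets $\phi(c)=1$ if its card in position $u$ has larger $c$-rank than its card in position $v$, and $\phi(c)=0$ otherwise. It evaluates this table and exchanges the two cards if the result is 1.
2. In the second phase, every sensor goes through its deck $\lceil\sqrt{\log\gamma}\,\rceil$ times and samples the sources marked on the cards.

The two phases have lengths $L_0=kQ|\mathcal C|Kn^2$ and $L_1=M\lceil\sqrt{\log\gamma}\,\rceil$, and $L=L_0+L_1$. This rule satisfies (1). The fusion center uses (10) with $\Lambda=\{\lambda^{\Sigma_c}:c\in\mathcal C\}$. The policy depends only on $p$, $m$ and $\gamma$.

*Theorem 5.1:* We have $(\tilde S,\tilde T)\in\Delta(\gamma)$. For every $\Sigma\in\mathcal M$ and $\alpha\in(0,1)$,
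$$\max\big\{\bar D^\Sigma(\tilde S,\tilde T),\ \bar D_\alpha^\Sigma(\tilde S,\tilde T)\big\}\le\frac{\log\gamma}{J(\Sigma)}\,(1+o(1)).$$

*Proof:* The false alarm constraint follows from Lemma 5.1. Since $\Sigma$ has finitely many relabelings, all with the same value of $J$, it suffices to bound $D^\Sigma$ and $D_\alpha^\Sigma$. We consider one block under $\mathbb P_0^\Sigma$.

*Step 1: the evaluations.* By Lemma 5.2, the evaluation of a table $\phi$ returns
$$r\oplus\bigoplus_{c\in\mathcal C}\phi(c)\,\chi_c,$$
where $\chi_c$ is the product of the indicators $\mathbb 1\{N\in B\}$ in the $K$ tests for $c$. Neither $\chi_c$ nor the mask $r$ depends on the sensor or on its table. Because of the added fair bits, the masks of the $kQ$ evaluations are i.i.d. and uniform.

Let $\Gamma$ be the event on which the following two conditions hold:

- every $k\vartheta_e(\Sigma)+U$ is at distance at least $1/k$ from the integers;
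- in every masked test of the block, $|N/n-\vartheta_e(\Sigma)|<1/k^2$, where $e$ is the pair being tested.

By Hoeffding's inequality and the union bound,
$$\mathbb P_0^\Sigma(\Gamma^c)\le2K/k+2kQ|\mathcal C|K\,e^{-2k}.$$
This tends to zero, since $|\mathcal C|\le(k+1)^K$. On $\Gamma$, every test of a pair $e$ has $\lfloor kN/n+U\rfloor=c_e^*$. Therefore $\chi_c=\mathbb 1\{c=c^*\}$, and every evaluation returns $r\oplus\phi(c^*)$.

*Step 2: the decks become aligned.* For each deck, consider the sequence of the $c^*$-ranks of its cards. On $\Gamma$, the step for positions $u<v$ puts these two entries in increasing order if $r=0$, and in decreasing order if $r=1$. The same map is thus applied to the rank sequences of all sensors. In particular, once these sequences are equal, they remain equal.

A sweep in which all masks are zero is a selection sort, so it turns every rank sequence into $(1,\dots,M)$. The probability that there is no such sweep is $(1-2^{-Q})^k$, which tends to zero. Hence, with probability $1-o(1)$, all rank sequences are equal at the end of the first phase.

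In that case, every pass through the decks samples the tuples $a_{c^*}(1),\dots,a_{c^*}(M)$ in some order. By (12) and continuity, $\max_a|\mathcal I^{\Sigma_{c^*}}(a)-\mathcal I^\Sigma(a)|\to0$ uniformly in $U$. Since $\omega_{c^*}$ is optimal for $\Sigma_{c^*}$,
$$\sum_a\omega_{c^*}(a)\,\mathcal I^\Sigma(a)\ge J(\Sigma)-o(1).$$
Moreover, $\mathcal I^\Sigma\ge0$, and $L_0=o(L_1)$ because $L_0$ is at most polynomial in $k$. We conclude that
$$\mathbb E_0^\Sigma\Big[\sum_{t=1}^L\mathcal I^\Sigma(\tilde S_t)\Big]\ge L\,\big(J(\Sigma)-o(1)\big). \tag{13}$$

*Step 3: the delay.* Let $\Sigma':=\Sigma_c$, where $c_e=\lfloor k\vartheta_e(\Sigma)\rfloor$. This matrix is deterministic, and $\Sigma'\to\Sigma$. Consequently, $\lambda^{\Sigma'}(t)$ has conditional mean $\mathcal I^\Sigma(\tilde S_t)-o(1)$ and bounded conditional second moment, uniformly over the sampled tuple.

We apply Lemma 5.1 with $\ell=\lambda^{\Sigma'}$. By (13), $\mu\ge L(J(\Sigma)-o(1))$. By Minkowski's inequality, $\mathbb E_0^\Sigma[Z^2]=O(L^2)$, so that $\mu=O(L)$ and $\kappa=O(1)$. Since $L=O(\sqrt{\log\gamma})$ and $A=(1+o(1))\log\gamma$,
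$$D^\Sigma\le\frac{AL}\mu+O(L)\le\frac{\log\gamma}{J(\Sigma)}\,(1+o(1)).$$
Finally, $A/\mu\to\infty$. The choice $j=\lceil A/\mu+(A/\mu)^{2/3}\rceil$ is therefore admissible in Lemma 5.1 for large $\gamma$, and it gives the same bound for $D_\alpha^\Sigma$. ∎

Theorems 4.1 and 5.1 together show that, for every $\Sigma\in\mathcal M$,
$$\lim_{\alpha\to0}\ \liminf_{\gamma\to\infty}\ \inf_{\Delta(\gamma)}\frac{\bar D_\alpha^\Sigma}{\log\gamma}=\lim_{\alpha\to0}\ \limsup_{\gamma\to\infty}\ \inf_{\Delta(\gamma)}\frac{\bar D_\alpha^\Sigma}{\log\gamma}=\frac1{J(\Sigma)}. \tag{14}$$

### D. A non-asymptotic bound

The first phase of $\tilde S$ is very long when $p$ is large. For the minimax problem over $\mathcal M_\rho$, a much shorter one suffices.

*Theorem 5.2:* Let $m=2$, let $p$ be a power of two, and let $\rho\in(0,1)$ be known. For $\epsilon\in(0,1/2]$, set $n:=\lceil2\pi^2\rho^{-2}\log(K/\epsilon)\rceil$. For every $\gamma>1$ there is a non-randomized policy in $\Delta(\gamma)$ such that, for every $\Sigma\in\mathcal M_\rho$,
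$$D^\Sigma\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac p2\cdot\frac{\log(K\gamma)}{\mathcal I}+\frac{15Kn^2}\epsilon.$$

*Proof:* Identify the sources with the vectors in $\mathbb F_2^d$, where $p=2^d$. At the start of a block, sensor 1 sets $x=0$ and sensor 2 sets $x=1$. For each $e\in\mathcal E$, in a fixed order, a sensor runs the masked test of $e$ with input $x$ and
$$B=\{q:\ q/n\le1/2-\rho/(2\pi)\}.$$
It obtains a bit $y_e$ and replaces $x$ by $x\oplus y_e$. After these $Kn^2$ steps, it computes
$$z:=\bigoplus_{e=(i,j)\in\mathcal E}y_e\,(i\oplus j)\in\mathbb F_2^d.$$
In the second phase it makes $h:=\lceil Kn^2/(\epsilon p)\rceil$ passes. In each pass it samples $z\oplus u$ as $u$ runs through $\mathbb F_2^d$ in a fixed order.

The family $\Lambda$ has one member for each $e\in\mathcal E$. This member equals the log-likelihood ratio of correlation $\rho$ versus $0$ when the two sources of $e$ are sampled in the second phase, and it is zero otherwise.

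Let $e^*=(i,j)$ be the first correlated pair in the fixed order. We have $\vartheta_e=1/2$ for uncorrelated pairs and $\vartheta_e\le1/2-\rho/\pi$ for correlated ones. By Hoeffding's inequality, with probability at least $1-Ke^{-n\rho^2/(2\pi^2)}\ge1-\epsilon$, we have $N\in B$ exactly for the correlated pairs. On this event, the two sensors have different inputs up to and including the test of $e^*$, and equal inputs afterwards. Their bits $y_e$ therefore differ only at $e^*$, and their vectors $z$ differ by $i\oplus j$.

If the vectors $z$ differ by $i\oplus j$, then $e^*$ is sampled twice in every pass. Otherwise it is not sampled in the second phase. Thus, with some probability $P\ge1-\epsilon$, the block sum for $e^*$ consists of $2h$ independent terms, and otherwise it is zero. Each term has mean $\mathcal I\ge\rho^2/2$ and variance $\rho^2$. Since $h\ge n^2\ge2/\rho^2$,
$$\mu=2hP\,\mathcal I,\qquad\kappa=\frac1P\Big(1+\frac{\rho^2}{2h\mathcal I^2}\Big)\le4.$$
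Also, $L\le(1+\epsilon)hp\le3Kn^2/\epsilon$. The claim now follows from Lemma 5.1. ∎

## VI. EXAMPLES

We now evaluate the cost of removing feedback. With feedback, the optimal first-order Lorden delay for any finite family of alternatives is $\log\gamma/\max_a\mathcal I^\Sigma(a)$ [4].

*Two sensors.* By Birkhoff's theorem, the maximum that defines $J$ is an assignment problem:
$$J(\Sigma)=\frac1p\max_\tau\sum_{i:\,\tau(i)\ne i}-\tfrac12\log\big(1-\Sigma_{i\tau(i)}^2\big).$$

*Corollary 6.1:* Let $m=2$ and $\rho\in(0,1)$.

(i) Let $\Sigma\in\mathcal M_\rho$, and let $s$ be the number of sources that are correlated with some other source. If some permutation of these $s$ sources maps each of them to another source with which it is correlated, then
$$\inf_{\Delta(\gamma)}\bar D^\Sigma\sim\bar D^\Sigma(\tilde S,\tilde T)\sim\frac ps\cdot\frac{\log\gamma}{\mathcal I}.$$

(ii) Over the entire class $\mathcal M_\rho$,
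$$\inf_{\Delta(\gamma)}\ \max_{\Sigma\in\mathcal M_\rho}D^\Sigma\sim\frac p2\cdot\frac{\log\gamma}{\mathcal I}.$$

*Proof:* In case (i) we have $J(\Sigma)=J_1(\Sigma)=s\mathcal I/p$, so Theorems 4.1 and 5.1 match. For (ii), the lower bound is the case of a single correlated pair in (i). For the upper bound, $\mathcal M_\rho$ is finite, and the transposition of any correlated pair shows that $J(\Sigma)\ge2\mathcal I/p$. ∎

The condition in (i) holds whenever the correlated sources form disjoint cliques, since we can shift each clique cyclically. This covers all of $\mathcal M_\rho$ when $\rho>1/\sqrt2$. Indeed, three sources with exactly two correlated pairs would then have a covariance matrix with determinant $1-2\rho^2<0$.

The table gives the first-order minimax Lorden delay over $\mathcal M_\rho$ in units of $\log\gamma/\mathcal I$. The upper bound in its last row follows from Lemma 5.1 applied to the rule that cycles through all pairs.

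| Sampling rules | Minimax delay |
|---|---|
| With feedback [1], [4] | $1$ |
| Without feedback | $p/2$ |
| Without feedback, distinct sources | between $\frac{1-\rho}2\binom p2$ and $\binom p2$ |

*Any number of sensors.* Suppose that $s\ge2$ sources acquire pairwise correlation $\rho\in(0,1)$ and the others remain independent. Sampling $j$ of these $s$ sources yields the information
$$\mathcal I_j:=-\tfrac12\big[(j-1)\log(1-\rho)+\log(1+(j-1)\rho)\big].$$
With $r:=\min\{m,s\}$ and $q:=\max\{m,s\}$, we claim that
$$J(\Sigma)=\frac qp\,\mathcal I_r.$$
The function $j\mapsto\mathcal I_j$ is convex and vanishes at zero, so $\mathcal I_j\le j\mathcal I_r/r$ for $j\le r$. Under any $\omega\in\Pi$, the mean of $j$ is at most $ms/p=rq/p$. This proves the upper bound.

For the lower bound, take a set of $q$ sources that contains the correlated ones. Let $\tau$ shift this set cyclically and fix all other sources. With $a_1$ uniform on $[p]$ and $a_l=\tau^{l-1}(a_1)$, we have $j=r$ with probability $q/p$. Since $\max_a\mathcal I^\Sigma(a)=\mathcal I_r$, the constant in (14) exceeds the constant with feedback by exactly the factor $p/\max\{m,s\}$.

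Two questions remain open. When $J_1(\Sigma)>J(\Sigma)$, our bounds determine the constant under Lorden's criterion only within a factor of two. Also, identity (11) requires that sensors on the same source read the same value, so our results do not cover independent measurement noise.

## REFERENCES

[1] A. Chaudhuri, G. Fellouris, and A. Tajer, "Sequential change detection of a correlation structure under a sampling constraint," in *Proc. IEEE International Symposium on Information Theory*, 2021.

[2] A. Chaudhuri, G. Fellouris, and A. Tajer, "Round robin active sequential change detection for dependent multi-channel data," arXiv:2403.16297, 2024.

[3] Q. Xu, Y. Mei, and G. V. Moustakides, "Optimum multi-stream sequential change-point detection with sampling control," *IEEE Transactions on Information Theory*, vol. 67, no. 11, 2021.

[4] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," arXiv:2310.17223, 2023.

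[5] R. M. Castro, G. Lugosi, and P.-A. Savalle, "Detection of correlations with adaptive sensing," *IEEE Transactions on Information Theory*, vol. 60, no. 12, 2014.

[6] T. Halme and V. Koivunen, "Multi-stream quickest change detection: Foundations and recent advances," arXiv:2604.18008, 2026.

[7] V. V. Veeravalli, "Decentralized quickest change detection," *IEEE Transactions on Information Theory*, vol. 47, no. 4, 2001.

[8] Y. Mei, "Information bounds and quickest change detection in decentralized decision systems," *IEEE Transactions on Information Theory*, vol. 51, no. 7, 2005.

[9] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM Journal on Applied Mathematics*, vol. 28, no. 1, 1975.

[10] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. ACM Symposium on Theory of Computing*, 2019.

[11] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, no. 6, pp. 1897–1908, 1971.

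[12] S. Dolev, J. Garay, N. Gilboa, and V. Kolesnikov, "Swarming secrets," in *Proc. Allerton Conference on Communication, Control, and Computing*, 2009.

[13] E. Boyle, N. Gilboa, and Y. Ishai, "Breaking the circuit size barrier for secure computation under DDH," in *Proc. CRYPTO*, 2016.

[14] D. B. Wilson, "Mixing times of lozenge tiling and card shuffling Markov chains," *Ann. Appl. Probab.*, vol. 14, no. 1, 2004.

[15] N. Brunner and P. Skrzypczyk, "Nonlocality distillation and postquantum theories with trivial communication complexity," *Physical Review Letters*, vol. 102, 160403, 2009.

[16] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Transactions on Information Theory*, vol. 44, no. 7, pp. 2917–2929, 1998.

[17] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Z. Angew. Math. Mech.*, vol. 21, no. 6, 1941.

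[18] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, no. 1/2, pp. 100–115, 1954.

[19] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, no. 2, pp. 520–527, 1970.
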